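# A Short Proof and a Correction of the Scalarization Theorem for Well-Posed Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Zhang, Li and Teo asserts three equivalences between well-posedness of a set optimization problem and well-posedness of scalar problems. Five of its six implications are proved here by one short argument that uses only the definitions. The assumption of cone-bounded and cone-closed values is weakened to cone-proper values, while cone-compactness is retained in the third equivalence. The sixth implication, sufficiency for generalized well-posedness, is shown to be false as stated. The same argument proves it under an additional condition, which is also necessary: every minimizer of the scalar problem is a minimizer of the set problem. The original formulation is recovered when the objective has cone-proper, cone-closed values and is lower semi-continuous on its set of minimizers.

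**Keywords:** Well-posedness; Set optimization; Gerstewitz's function; Scalarization.

## 1 Introduction

The study of well-posed minimization problems goes back to Tykhonov [1], and the scalar theory is presented in the book of Dontchev and Zolezzi [2]. Miglierina, Molho and Rocca [3] related well-posedness of vector problems to that of scalar problems. For set optimization in the sense of Kuroiwa [4], Hernández and Rodríguez-Marín [5] introduced a generalized Gerstewitz's function. Zhang, Li and Teo [6] then defined pointwise, generalized and extended $k_0$-well-posedness. Their main result [6, Theorem 3.1] states a scalar characterization of each notion in terms of this function.

The closest later work is that of Gutiérrez, Miglierina, Molho and Novo [7], who scalarized the pointwise notion assuming only cone-proper values. The use of this weaker assumption is due to them. Khoshkhabar-amiranloo and Khorram [8] treated pointwise notions with another scalarizing function, and Dhingra and Lalitha [9] scalarized a notion of well-setness. Global notions were also studied in [10, 11]. Han [12] recently collected and extended the properties of the generalized Gerstewitz's function.

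Our aim is to simplify the proof of [6, Theorem 3.1]. That proof rests on three lemmas imported from [5] and a further four-part lemma, and it treats six implications separately. We use none of these lemmas. We observe that each set problem and its scalarization have the same minimizing sequences, up to finitely many terms. It then remains only to compare their solution sets.

This comparison also shows that the theorem cannot be proved exactly as printed, because **the "if" direction of its part (ii) is false**. We prove parts (i) and (iii) and the "only if" direction of (ii) in full, under weaker hypotheses. We prove the remaining direction after adding a condition on the solution sets. This condition is necessary, so no weaker addition would suffice.

Section 2 fixes the definitions. Section 3 contains the theorem and its proof. Section 4 gives the counterexample, a semi-continuity criterion under which the original part (ii) is valid, and an example showing that cone-compactness cannot be omitted from part (iii).

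## 2 Preliminaries and Well-Posedness of $(X,I)$

Throughout, $X$ is a metric space, $Y\neq\{0\}$ is a real topological linear space, and $C\subset Y$ is a closed convex pointed cone. We fix $k_0\in\operatorname{int}C$ and put $e=-k_0$. Note that $C+\operatorname{int}C\subset\operatorname{int}C$, and that each $y\in Y$ satisfies $y+tk_0\in C$ for all large $t$. We write $A\le_C B$ for $B\subset A+C$.

A nonempty set $A\subset Y$ is called

- *$C$-proper* if $A+C\ne Y$;
- *$C$-closed* if $A+C$ is closed;
- *$C$-bounded* if every neighborhood $U$ of zero satisfies $A\subset tU+C$ for some $t>0$;
- *$C$-compact* if every cover of $A$ by sets $U_\alpha+C$, with $U_\alpha$ open, has a finite subcover.

A $C$-bounded set is $C$-proper, since the choice $U=\operatorname{int}C-k_0$ gives $A+C\subset C-tk_0\neq Y$.

Let $I:X\to2^Y$ have nonempty values, and let $(X,I)$ denote the problem of minimizing $I$ over $X$. Its sets of minimizers and weak minimizers are

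$$M=\operatorname{argmin}(X,I)=\{v\in X:\ \forall x\in X,\ I(x)\le_C I(v)\Rightarrow I(v)\le_C I(x)\},$$

$$W=\operatorname{argwmin}(X,I)=\{w\in X:\ \forall x\in X,\ I(w)\not\subset I(x)+\operatorname{int}C\}.$$

As in [6], both sets are assumed to be nonempty.

**Definition 2.1** ([6]) *In each item, $\{x_n\}$ ranges over the sequences in $X$ that satisfy the displayed condition for some $\varepsilon_n>0$ with $\varepsilon_n\to0$. The problem $(X,I)$ is*

**(i)** *$k_0$-well-posed at $v\in M$ if $x_n\to v$ whenever*
$$I(x_n)\le_C I(v)+\varepsilon_nk_0;\tag{1}$$

**(ii)** *generalized $k_0$-well-posed if a subsequence of $\{x_n\}$ converges to a point of $M$ whenever*
$$I(x_n)\le_C I(z_n)+\varepsilon_nk_0\quad\text{for some }z_n\in M;\tag{2}$$

**(iii)** *extended $k_0$-well-posed if a subsequence of $\{x_n\}$ converges to a point of $W$ whenever*
$$I(x_n)\not\subset I(u)+\varepsilon_nk_0+\operatorname{int}C\quad\text{for all }u\in X.\tag{3}$$

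**Definition 2.2** ([2]) *Let $f:X\to\mathbb R\cup\{+\infty\}$, and call $\{x_n\}$ minimizing if $f(x_n)\to\inf f(X)$. The problem $(X,f)$ is Tykhonov well-posed if $f$ has exactly one minimizer and all minimizing sequences converge to it. It is generalized well-posed if $f$ has a minimizer and each minimizing sequence has a subsequence converging to a minimizer.*

## 3 Scalarization and Well-Posedness of $(X,I)$

**Definition 3.1** ([5]) *For $C$-proper sets $A,B\subset Y$, the generalized Gerstewitz's function is*
$$G_e(A,B)=\sup_{b\in B}\ \inf\{t\in\mathbb R:\ b+tk_0\in A+C\}.$$

The three scalar objectives of [6] are

$$f_v(x)=G_e(I(x),I(v))\quad(v\in M),\qquad g(x)=\inf_{v\in M}f_v(x),\qquad h(x)=-\inf_{u\in X}G_e(I(u),I(x)).$$

We first record an elementary fact about scalar problems.

**Lemma 3.1** *Let $f:X\to[0,+\infty]$ vanish on a nonempty set $S$. The following are equivalent:*

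**(a)** *every sequence with $f(x_n)\to0$ has a subsequence converging to a point of $S$;*

**(b)** *$S$ is compact, $(X,f)$ is generalized well-posed, and every minimizer of $f$ lies in $S$.*

**Proof.** The minimizers of $f$ are its zeros, and (b) implies (a) by Definition 2.2. Conversely, (a) gives generalized well-posedness because $S$ consists of minimizers. Applied to sequences in $S$, it shows that $S$ is compact. Applied to constant sequences, it shows that every zero of $f$ lies in $S$. $\square$

**Theorem 3.1** *Let $I$ be $C$-proper-valued, with $M$ and $W$ nonempty. Then:*

**(i)** *$(X,I)$ is $k_0$-well-posed at $v\in M$ if and only if $(X,f_v)$ is Tykhonov well-posed;*

**(ii)** *$(X,I)$ is generalized $k_0$-well-posed if and only if $M$ is compact, $(X,g)$ is generalized well-posed, and*
$$\text{every minimizer of }g\text{ lies in }M;\tag{$*$}$$

**(iii)** *if $I$ is $C$-compact-valued, $(X,I)$ is extended $k_0$-well-posed if and only if $W$ is compact and $(X,h)$ is generalized well-posed.*

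**Proof.** For every real $t$,

$$G_e(A,B)<t\ \Rightarrow\ B+tk_0\subset A+\operatorname{int}C\ \Rightarrow\ B+tk_0\subset A+C\ \Rightarrow\ G_e(A,B)\le t.\tag{4}$$

For the first implication, each $b\in B$ has some $s<t$ with $b+sk_0\in A+C$, and we add $(t-s)k_0\in\operatorname{int}C$. The other two are immediate.

First, we show that *$f_v$, $g$ and $h$ are nonnegative and vanish on $\{v\}$, $M$ and $W$, respectively.* Taking $t=0$ in (4) gives $G_e(I(x),I(x))\le0$ and $G_e(I(x),I(w))\ge0$ for all $x\in X$ and $w\in W$. This settles the claim for $h$, and reduces the other two claims to $f_v\ge0$ for $v\in M$.

Suppose that $f_v(x)<-\delta<0$. Then $I(v)-\delta k_0\subset I(x)+C$ by (4). In particular $I(x)\le_C I(v)$, so minimality gives $I(x)\subset D:=I(v)+C$. Hence $D-\delta k_0\subset D$. Iterating from any $a\in I(v)$, we get $D\supset\bigcup_n(a+C-n\delta k_0)=Y$, contrary to $C$-properness.

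Next, we compare the minimizing sequences. Using (4) at $t$ in the first two lines, and its contrapositive at $-t$ in the third, we obtain

$$f_v(x)<t\ \Rightarrow\ I(x)\le_C I(v)+tk_0\ \Rightarrow\ f_v(x)\le t,\tag{5}$$

$$g(x)<t\ \Rightarrow\ \big[\exists z\in M:\ I(x)\le_C I(z)+tk_0\big]\ \Rightarrow\ g(x)\le t,\tag{6}$$

$$h(x)<t\ \Rightarrow\ \big[\forall u\in X:\ I(x)\not\subset I(u)+tk_0+\operatorname{int}C\big]\ \Rightarrow\ h(x)\le t.\tag{7}$$

Let $f$ be $f_v$, $g$ or $h$. A sequence satisfying the corresponding condition (1), (2) or (3) has $0\le f(x_n)\le\varepsilon_n\to0$. Conversely, if $f(x_n)\to0$, that condition holds with $\varepsilon_n=f(x_n)+1/n$, once the finitely many terms with $f(x_n)=+\infty$ are discarded. Thus *in Definition 2.1 each of (1), (2), (3) may be replaced by $f(x_n)\to0$.*

Finally, we read off the three assertions.

(i) Well-posedness at $v$ now says that every minimizing sequence of $f_v$ converges to its minimizer $v$. This is Tykhonov well-posedness, since constant sequences give uniqueness of the minimizer.

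(ii) This is Lemma 3.1 with $f=g$ and $S=M$.

(iii) By Lemma 3.1 with $f=h$ and $S=W$, it suffices to show that $h(x)>0$ for $x\notin W$. Choose $u$ with $I(x)\subset I(u)+\operatorname{int}C$. The open sets $U_n=I(u)+\frac1nk_0+\operatorname{int}C$ satisfy $U_n+C=U_n$ and increase to $I(u)+\operatorname{int}C$. By $C$-compactness, some $U_n$ contains $I(x)$. Then $h(x)\ge1/n$ by (7). $\square$

**Remark 3.1** **(1)** Theorem 3.1 of [6] is the statement above for $C$-bounded and $C$-closed values, with $(*)$ omitted. Since $C$-bounded sets are $C$-proper, all of its implications other than the "if" direction of (ii) are contained in our theorem.

**(2)** We claim no novelty for the pointwise characterization under cone properness (see [7]). The implications (4), and the strict inequality obtained from cone-compactness, are also known properties of $G_e$ (see [5] and [12, Lemmas 2.2 and 2.3]). The compactness of the solution sets is noted in [6, Remark 2.1].

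**(3)** The simplification comes from never deciding what happens when $G_e(A,B)=t$. The slack $1/n$ in the choice of $\varepsilon_n$ makes this case irrelevant. The finiteness, attainment, translation and monotonicity results in [6, Lemmas 3.1–3.4] are therefore not needed, and both directions of all three parts follow together.

## 4 Counterexamples and a Criterion for Well-Posedness

Recall that $I$ is upper semi-continuous (*u.s.c.*) if $\{x:I(x)\subset U\}$ is open for every open $U\subset Y$. It is lower semi-continuous (*l.s.c.*) if $\{x:I(x)\cap U\ne\emptyset\}$ is open for every such $U$. In both examples below, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $k_0=(1,1)$.

The first example shows that $(*)$ cannot be omitted.

**Example 4.1** Let $X=[-1,1]$ and

$$I(x)=\begin{cases}\{(0,0)\},&x<0,\\ \{0\}\times[-1,0],&x=0,\\ \{(-x,x)\},&x>0.\end{cases}$$

This mapping is u.s.c. Its values are compact and convex, and in particular $C$-bounded and $C$-closed.

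Each $I(x)$ has a least element $p(x)$, equal to $(0,0)$, $(0,-1)$ or $(-x,x)$ in the three cases. The relation $I(x)\le_C I(u)$ means that $p(x)\le p(u)$ coordinatewise. The only comparison between distinct values of $p$ is $(0,-1)\le(0,0)$, and it is not strict in the first coordinate. Hence $M=[0,1]$ and $W=X$.

For $x<0$ and $n\ge1$,

$$I(1/n)+\tfrac1nk_0=\{(0,2/n)\}\subset I(x)+C.\tag{8}$$

By (6), $g(x)=0$ for $x<0$. Since $g$ also vanishes on $M$, it is identically zero on the compact space $X$. Thus $M$ is compact and $(X,g)$ is generalized well-posed.

However, (8) shows that the constant sequence $x_n=-1$ satisfies (2) with $z_n=\varepsilon_n=1/n$, and its limit is not in $M$. So $(X,I)$ is not generalized $k_0$-well-posed, and [6, Theorem 3.1(ii)] fails.

**Remark 4.1** Replacing $I(0)$ by $\{(0,-1)\}$ gives a single-valued counterexample, though it is no longer u.s.c. The gap in [6] is in the last sentence of the proof of part (ii). The limit obtained there is known to minimize $g$, but is asserted to lie in $M$.

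Lower semi-continuity restores the original formulation.

**Proposition 4.1** *Let $I$ be $C$-proper-valued and $C$-closed-valued, and let its restriction to $M$ be l.s.c. Then $(X,I)$ is generalized $k_0$-well-posed if and only if $M$ is compact and $(X,g)$ is generalized well-posed.*

**Proof.** By Theorem 3.1(ii), it suffices to verify $(*)$ when $M$ is compact. Let $g(x)=0$. The sets

$$M_n=\{z\in M:\ I(z)+\tfrac1nk_0\subset I(x)+C\}$$

decrease, and they are nonempty by (6). They are closed in $M$, because $I(x)+C$ is closed and $I|_M$ is l.s.c. So they have a common point $z$. Letting $n\to\infty$ gives $I(x)\le_C I(z)$.

If $I(u)\le_C I(x)$, then $I(u)\le_C I(z)$, and the minimality of $z$ yields $I(x)\le_C I(z)\le_C I(u)$. Hence $x\in M$. $\square$

The last example shows that $C$-compactness cannot be omitted from Theorem 3.1(iii), even for $C$-bounded and $C$-closed values.

**Example 4.2** Let $X=\{0,1\}$, $I(0)=\{(0,0)\}$ and $I(1)=\{(s,1/s):s>0\}$. Both values are $C$-closed and contained in $C$, hence $C$-bounded. Since $I(1)\subset I(0)+\operatorname{int}C$, we find $M=W=\{0\}$.

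For $u\in X$ and $t>0$, the set $I(u)+tk_0+\operatorname{int}C$ lies in $tk_0+C$, which does not contain $I(1)$. So the constant sequence $x_n=1$ satisfies (3), and $(X,I)$ is not extended $k_0$-well-posed. Yet $h(1)=0$ by (7), so $h\equiv0$. Thus $W$ is compact and $(X,h)$ is generalized well-posed.

**Remark 4.2** In Example 4.2, $G_e(I(0),I(1))=\sup_{s>0}\max\{-s,-1/s\}=0$. The first implication in (4) therefore cannot be reversed for $C$-closed, $C$-bounded sets, although [6, Lemma 3.4(iv)] asserts that it can. A valid converse, for $C$-sequentially compact $B$ in a normed space, is recorded in [12, Lemma 2.3].

## References

[1] A. N. Tykhonov, On the stability of the functional optimization problem, USSR Comput. Math. Math. Phys., 6 (1966) 28–33.

[2] A. L. Dontchev, T. Zolezzi, Well-Posed Optimization Problems, Lecture Notes in Mathematics, 1543, Springer, Berlin, 1993.

[3] E. Miglierina, E. Molho, M. Rocca, Well-posedness and scalarization in vector optimization, J. Optim. Theory Appl., 126 (2005) 391–409.

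[4] D. Kuroiwa, On set-valued optimization, Nonlinear Anal., 47 (2001) 1395–1400.

[5] E. Hernández, L. Rodríguez-Marín, Nonconvex scalarization in set optimization with set-valued maps, J. Math. Anal. Appl., 325 (2007) 1–18.

[6] W. Y. Zhang, S. J. Li, K. L. Teo, Well-posedness for set optimization problems, Nonlinear Anal., 71 (2009) 3769–3778. Statements and numbering refer to the manuscript dated February 5, 2009.

[7] C. Gutiérrez, E. Miglierina, E. Molho, V. Novo, Pointwise well-posedness in set optimization with cone proper sets, Nonlinear Anal., 75 (2012) 1822–1833.

[8] S. Khoshkhabar-amiranloo, E. Khorram, Pointwise well-posedness and scalarization in set optimization, Math. Methods Oper. Res., 82 (2015) 195–210.

[9] M. Dhingra, C. S. Lalitha, Well-setness and scalarization in set optimization, Optim. Lett., 10 (2016) 1657–1667.

[10] G. P. Crespi, D. Kuroiwa, M. Rocca, Convexity and global well-posedness in set-optimization, Taiwanese J. Math., 18 (2014) 1897–1908.

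[11] K. Som, V. Vetrivel, Global well-posedness of set-valued optimization with application to uncertain problems, J. Global Optim., 85 (2023) 511–539.

[12] Y. Han, Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, arXiv:2612.31957 (2026).
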